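\documentclass{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}

\title{A Short Consistency Proof for Noise Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise regularization fits a (conditional) density model by maximum likelihood on randomly perturbed data. Rothfuss et al.\ (2019) derive its consistency from Devroye's theorem on the $L^1$ error of kernel density estimates. We give a short proof that needs no density estimation theory: we clip the loss and treat the perturbation as \emph{one more parameter}. The proof rests on the strong law of large numbers and dominated convergence alone, and it removes the bandwidth condition $nh_n^d\to\infty$. The original statement is false as printed, because it omits an integrability condition that its proof tacitly uses. We give a counterexample and show that the omitted condition is \emph{necessary and sufficient}. Our proof thus covers every instance of the original assumptions in which the conclusion is true.
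\end{abstract}

\section{Introduction}

Flexible conditional density models over-fit when they are trained by maximum likelihood on little data. \emph{Noise regularization} counters this by training on $r$ perturbed samples, generated from the $n$ observations with noise of intensity $h_n$. The main theorem of \citet[Theorem~1]{Rothfuss2019} asserts that the training objective converges uniformly to the population objective as first $r$ and then $n$ tend to infinity. Their Theorem~2 deduces the convergence of minimizers.

Their proof views the perturbed samples as draws from a kernel density estimate (KDE). H\"older's inequality reduces the problem to the $L^1$ error of the KDE. That error is controlled by the exponential bound of \citet{Devroye1983} and the Borel--Cantelli lemma. The uniform law of large numbers then handles the limit in $r$.

We show that the last of these tools suffices for both limits. Once the loss is clipped, the uniform law applies jointly to the model parameter and to a shift of the data, and it remains only to average over the shift. Devroye's theorem drops out, and with it the assumptions that $nh_n^d\to\infty$ and that the data and the noise have densities. We also include the few lines that prove the uniform law, so the argument is self-contained.

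The statement itself needs one correction. The uniform law requires the supremum of the absolute loss over the parameters to be integrable, whereas the printed assumptions put the supremum outside the integral. No proof can bridge this gap: a mixture of two Gaussians satisfies all the printed assumptions and violates both theorems. We therefore prove the main theorem as an equivalence, which identifies exactly when its conclusion holds.

\section{Background}
\label{sec:background}

\paragraph{Maximum likelihood.}
We use the setting of \citet{Rothfuss2019}. Let $\Theta$ be a nonempty compact subset of a Euclidean space, and let $(z,\theta)\mapsto f_\theta(z)$ be a positive continuous function on $\R^d\times\Theta$. For conditional density estimation, $z=(x,y)$ and $f_\theta(z)=f_\theta(y|x)$. The loss and its \emph{envelope} are the continuous functions
\[
g_\theta(z)=-\log f_\theta(z),\qquad G(z)=\max_{\theta\in\Theta}|g_\theta(z)|.
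\]
We write $\mu u=\int u\,d\mu$, and $\|\cdot\|$ denotes the supremum norm over $\Theta$. The observations $z_1,z_2,\dots$ are i.i.d.\ with law $P$, and the population objective is $l(\theta)=Pg_\theta$.

\paragraph{Noise regularization.}
Let $K$ be a probability distribution on $\R^d$ and let $h_n>0$. A perturbed sample is $z_I+h_n\xi$, where $I$ is uniform on $\{1,\dots,n\}$ and $\xi\sim K$, independently of each other and of the data. Given the data, its law $Q_n$ is determined by
\begin{equation}\label{eq:Qn}
Q_nu=\int\frac1n\sum_{i=1}^n u(z_i+h_n\xi)\,K(d\xi).
\end{equation}
If $K$ has a density, then the density of $Q_n$ is the KDE. For each $n$, the algorithm draws a sequence $\tilde z_1,\tilde z_2,\dots$ that is i.i.d.\ with law $Q_n$ given the data. We set
\[
l_n(\theta)=Q_ng_\theta,\qquad \hat l_{n,r}(\theta)=\frac1r\sum_{j=1}^r g_\theta(\tilde z_j).
\]
The algorithm returns any global minimizer $\hat\theta_{n,r}$ of $\hat l_{n,r}$.

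\paragraph{Regularity conditions.}
The conditions of \citet[Lemma~1]{Rothfuss2019} are that, for some $\epsilon>0$ and $B<\infty$,
\begin{align}
\sup_{\theta\in\Theta}P|g_\theta|^{1+\epsilon}&\le B,\tag{R1}\label{R1}\\
\sup_{\theta\in\Theta}Q_n|g_\theta|^{1+\epsilon}&\le B\quad\text{for all large $n$, almost surely.}\tag{R2}\label{R2}
\end{align}
As in their proof, $B$ does not depend on $n$. Their wording could be read as allowing such dependence, but Proposition~\ref{prop:constant} shows that the theorem fails under that reading. They also assume $h_n\to0$ and $nh_n^d\to\infty$.

\section{Related work}

We first review consistency results for training with noise, and then the sources of the ideas used here.

\paragraph{Training with noise.}
\citet{Holmstrom1992} interpret additive noise as sampling from a KDE and prove consistency for the squared loss. \citet{Rothfuss2019} adapt this method to log-likelihoods, and pass to minimizers by a subsequence argument of \citet{White1989}. Theirs is the only earlier proof of the present theorem that we know of. \citet{Li2016} study similar questions for Gaussian noise whose variance depends on the network weights.

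\paragraph{Smoothed empirical measures.}
Laws of large numbers for measures such as $Q_n$ are studied by \citet{Yukich1989} and \citet{Gaenssler2000}. The idea of controlling a smoothed empirical measure through translates of the integrands comes from this literature; see in particular \citet{Yukich1992} and \citet{Vaart1994}. Alternatively, uniform convergence over bounded equicontinuous families follows from weak convergence by \citet{Rao1962}. The principle that integrals can converge under $h_n\to0$ alone is therefore not new. Our observation is that, after clipping, the translates needed here form a bounded family with a compact parameter set, so none of this general theory is required.

\paragraph{Uniform laws and maximum likelihood.}
Lemma~\ref{lem:ulln} and its proof are classical; see \citet{Jennrich1969}. The necessity of an integrable envelope for a uniform strong law is also standard, as is the argument by a well-separated minimum that we use for Theorem~\ref{thm:parameter} \citep{Vaart1996}. Our first counterexample adapts the familiar device of a narrow moving spike that makes maximum likelihood inconsistent \citep{Ferguson1982,LeCam1990}.

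\section{Noise as a Parameter}

\subsection{The idea}
Suppose for a moment that the loss is bounded. Shift all observations by the same vector $t$, and consider
\[
L_n(\theta,t)=\frac1n\sum_{i=1}^n g_\theta(z_i+t).
\]
This is an ordinary empirical objective with parameter $(\theta,t)$. It therefore converges uniformly on $\Theta\times\{|t|\le1\}$ to a continuous limit, which equals $l(\theta)$ at $t=0$. By (\ref{eq:Qn}), $l_n(\theta)$ is the average of $L_n(\theta,h_n\xi)$ over $\xi$. Since $h_n\xi\to0$, it converges to $l(\theta)$. For an unbounded loss, (\ref{R1}) and (\ref{R2}) show that clipping at level $M$ changes $l$ and $l_n$ by at most $BM^{-\epsilon}$.

\subsection{Consistency}
This argument yields the following proposition. The results of this subsection are proved in full in Appendix~\ref{app:consistency}.

\begin{proposition}\label{prop:smooth}
Assume (\ref{R1}), (\ref{R2}) and $h_n\to0$. Then $l$ is continuous, and $\|l_n-l\|\to0$ almost surely.
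\end{proposition}

It remains to pass from $l_n$ to its Monte Carlo estimate $\hat l_{n,r}$. The original proof invokes the uniform law under $Q_n$ at this point, which requires
\begin{equation}
Q_nG<\infty\quad\text{for all large }n.\tag{E}\label{E}
\end{equation}
No bound uniform in $n$ is asked for. Since $Q_n$ depends on the data, we regard (\ref{E}) as an event.

\begin{theorem}\label{thm:objective}
Assume (\ref{R1}), (\ref{R2}) and $h_n\to0$. Then, almost surely,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\ \limsup_{r\to\infty}\ \sup_{\theta\in\Theta}\bigl|\hat l_{n,r}(\theta)-l(\theta)\bigr|=0
\end{equation}
holds if and only if (\ref{E}) holds.
\end{theorem}

Equation (\ref{eq:main}) is the conclusion of the original theorem. Since it implies (\ref{E}), every valid correction of that theorem by an additional hypothesis is a special case of Theorem~\ref{thm:objective}. Condition (\ref{E}) is automatic in each of the following cases.
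\begin{enumerate}
\item The supremum in (\ref{R2}) is taken inside the integral.
\item The noise is bounded, since $Q_n$ then has compact support.
\item The noise has finite variance and $G(z)\le C(1+|z|^2)$. This bound holds for Gaussian mixture networks whose means are bounded and whose scales are bounded away from $0$ and $\infty$.
\end{enumerate}

We now turn to the parameters. Let $\Theta^*$ be the set of minimizers of $l$, which is nonempty and compact because $l$ is continuous.

\begin{theorem}\label{thm:parameter}
Assume (\ref{R1}), (\ref{R2}) and $h_n\to0$. Then, almost surely on the event (\ref{E}),
\begin{equation}\label{eq:parameter}
\lim_{n\to\infty}\ \limsup_{r\to\infty}\ \operatorname{dist}(\hat\theta_{n,r},\Theta^*)=0.
\end{equation}
\end{theorem}

For this theorem a one-sided version of (\ref{E}) is enough; see the discussion in Appendix~\ref{app:consistency}.

\subsection{Consequences for the noise intensity}
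The condition $nh_n^d\to\infty$ is necessary for $L^1$ consistency of the KDE \citep{Devroye1983}, so a proof along that route cannot avoid it. Our results show that, given the integrability conditions, the noise may decay arbitrarily fast. Moreover, the proofs use $h_n\to0$ only after the data have been fixed. They therefore apply unchanged when $h_n$ is computed from the data, provided that (\ref{R2}) holds and $h_n\to0$ almost surely.

\section{Counterexamples}

Two examples show that neither (\ref{E}) nor the uniformity of $B$ can be dropped. Both use Gaussian noise and satisfy $h_n\to0$ and $nh_n^d\to\infty$. They are verified in Appendix~\ref{app:examples} and play no part in the consistency proofs.

\subsection{The printed assumptions do not suffice}
Let $\varphi_s$ be the density of $\mathcal N(0,s^2)$, and let $\varphi=\varphi_1$. Take $P$ uniform on $[0,1]$, $K=\mathcal N(0,1)$, $h_n=n^{-1/5}$ and $\Theta=[0,\frac14]$. Define $f_0=\varphi$ and, for $\theta>0$,
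\begin{equation}\label{eq:spike}
f_\theta(z)=(1-\theta^2)\,\varphi(z-\theta)+\theta^2\varphi_{\sigma_\theta}(z-1/\theta),
\qquad \sigma_\theta=\exp\bigl(-e^{1/\theta^{3}}\bigr).
\end{equation}

\begin{proposition}\label{prop:spike}
This model is positive and jointly continuous, and it satisfies (\ref{R1}) and (\ref{R2}) with $\epsilon=1$. Nevertheless, almost surely, for every $n$,
\[
\lim_{r\to\infty}\|\hat l_{n,r}-l\|=\infty
\quad\text{and}\quad
\lim_{r\to\infty}\operatorname{dist}(\hat\theta_{n,r},\Theta^*)=\operatorname{dist}(0,\Theta^*)>0.
\]
\end{proposition}

Each spike is too narrow to matter for the moments, but the optimizer can place one on the largest perturbed sample. Adding an independent input $x$ that the model ignores gives a conditional example.

\subsection{The moment bound must be uniform in $n$}

\begin{proposition}\label{prop:constant}
If the constant in (\ref{R2}) may depend on $n$, then (\ref{eq:main}) can fail almost surely, even when $\Theta$ is a single point and (\ref{R1}) and (\ref{E}) hold.
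\end{proposition}

\section{Conclusion}
The consistency of noise regularization follows from two applications of the classical uniform law of large numbers: one to the shifted observations and one to the perturbed samples. The argument needs no lower bound on the noise intensity. It also isolates the envelope condition missing from the original statement, which is exactly what uniform convergence of the objective requires.

\appendix

\section{Proofs of Consistency}
\label{app:consistency}

\begin{lemma}[Uniform law of large numbers]\label{lem:ulln}
Let $A$ be a compact subset of a Euclidean space, and let $u:\R^d\times A\to\R$ be continuous. Let $X_1,X_2,\dots$ be i.i.d.\ with $\E\max_a|u(X_1,a)|<\infty$. Then $L(a)=\E u(X_1,a)$ is continuous, and almost surely $L_n(a)=\frac1n\sum_{i\le n}u(X_i,a)$ converges to $L(a)$ uniformly on $A$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:ulln}.}
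Put $w_\delta(z)=\max_{|a-b|\le\delta}|u(z,a)-u(z,b)|$. By uniform continuity in $a$ and dominated convergence, $\E w_\delta(X_1)\to0$ as $\delta\to0$. In particular, $L$ is continuous. For a finite $\delta$-net $A_\delta\subseteq A$,
\[
\sup_A|L_n-L|\le\max_{A_\delta}|L_n-L|+\frac1n\sum_{i=1}^nw_\delta(X_i)+\E w_\delta(X_1).
\]
By the strong law, the right side tends to $2\E w_\delta(X_1)$ almost surely. Let $\delta\to0$ along a sequence. \hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition \ref{prop:smooth}.}
For an integer $M\ge1$, let $g^M_\theta$ be $g_\theta$ clipped to $[-M,M]$, so that $|g_\theta-g_\theta^M|\le M^{-\epsilon}|g_\theta|^{1+\epsilon}$. Define
\[
L^M_n(\theta,t)=\frac1n\sum_{i=1}^ng^M_\theta(z_i+t),\qquad L^M(\theta,t)=\E\,g_\theta^M(z_1+t).
\]
Apply Lemma~\ref{lem:ulln} with $A=\Theta\times\{|t|\le1\}$. On this set $L^M$ is uniformly continuous, and almost surely $L^M_n\to L^M$ uniformly. By (\ref{R1}), $\|l-L^M(\cdot,0)\|\le BM^{-\epsilon}$ for every $M$, so $l$ is continuous.

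Fix a data sequence for which (\ref{R2}) holds and the uniform convergence holds for every $M$. By (\ref{eq:Qn}), (\ref{R1}) and (\ref{R2}), for large $n$,
\[
\|l_n-l\|\le 2BM^{-\epsilon}+\int\bigl\|L^M_n(\cdot,h_n\xi)-L^M(\cdot,0)\bigr\|\,K(d\xi).
\]
The integrand is at most $2M$. It tends to $0$ for each $\xi$, because $h_n\xi\to0$ and, on $A$, the functions $L^M_n$ converge uniformly to the uniformly continuous $L^M$. Dominated convergence gives $\limsup_n\|l_n-l\|\le2BM^{-\epsilon}$. Let $M\to\infty$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:objective}.}
By Proposition~\ref{prop:smooth} and Fubini's theorem, we may fix a data sequence with $\|l_n-l\|\to0$. Only the perturbed samples are then random, and we may discard one null set for each $n$.

\emph{Sufficiency.} If $Q_nG<\infty$, Lemma~\ref{lem:ulln} applied to $\tilde z_1,\tilde z_2,\dots$ gives $\lim_r\|\hat l_{n,r}-l\|=\|l_n-l\|$. Hence (\ref{E}) implies (\ref{eq:main}).

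\emph{Necessity.} If $Q_nG=\infty$, then $\sum_r\sP(G(\tilde z_r)>cr)=\infty$ for every integer $c\ge1$. By the second Borel--Cantelli lemma, $G(\tilde z_r)/r$ is almost surely unbounded. The identity $g_\theta(\tilde z_r)=r\hat l_{n,r}(\theta)-(r-1)\hat l_{n,r-1}(\theta)$ gives
\[
G(\tilde z_r)/r\le\|\hat l_{n,r}\|+\|\hat l_{n,r-1}\|.
\]
As $l$ is bounded, $\limsup_r\|\hat l_{n,r}-l\|=\infty$. If (\ref{E}) fails, this happens for infinitely many $n$, so (\ref{eq:main}) fails. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:parameter}.}
Let $\delta>0$. By compactness of $\Theta$ and continuity of $l$, there is $\gamma>0$ such that $l(\theta)-\min l<\gamma$ implies $\operatorname{dist}(\theta,\Theta^*)<\delta$. Since $\hat\theta_{n,r}$ minimizes $\hat l_{n,r}$,
\[
l(\hat\theta_{n,r})-\min l\le2\|\hat l_{n,r}-l\|.
\]
By (\ref{eq:main}), for each large $n$ the right side is below $\gamma$ for all large $r$. \hfill$\Box$

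\medskip
\noindent{\bf Discussion of Theorem \ref{thm:parameter}.}
In this theorem, the envelope $G$ in (\ref{E}) may be replaced by $H=\max_\theta(\log f_\theta)^+$. To see this, fix the data, a point $\theta^*\in\Theta^*$, and a large $n$ with $Q_nH<\infty$. The functions $\min(g_\theta,M)$ have envelope at most $M+H$. Lemma~\ref{lem:ulln} and (\ref{R2}) therefore give $\hat l_{n,r}\ge l_n-BM^{-\epsilon}-o(1)$ as $r\to\infty$, uniformly on $\Theta$. On the other hand, $\hat l_{n,r}(\hat\theta_{n,r})\le\hat l_{n,r}(\theta^*)\to l_n(\theta^*)$ by the strong law. Letting $M\to\infty$, we obtain, almost surely,
\[
\limsup_{r\to\infty}\,l(\hat\theta_{n,r})-\min l\le2\|l_n-l\|,
\]
and (\ref{eq:parameter}) follows as before. In particular, for uniformly bounded densities the original Theorem~2 holds as printed.

\section{Verification of the Counterexamples}
\label{app:examples}

\noindent{\bf Proof of Proposition \ref{prop:spike}.}
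\emph{The assumptions hold.} Since $v\varphi(v)\le1$, we have $\varphi_s(t)\le1/|t|$ for all $s>0$ and $t\ne0$. Hence the second summand of (\ref{eq:spike}) tends to $0$ as $\theta\to0$, locally uniformly in $z$. This proves joint continuity.

The first summand gives $g_\theta(z)\le2+z^2$. Together with $(\log v)^2\le v$ for $v\ge1$, this yields
\[
g_\theta(z)^2\le(2+z^2)^2+f_\theta(z).
\]
For $z\in[0,1]$ and $\theta>0$ we have $|z-1/\theta|\ge3$, so $\varphi_s(z-1/\theta)\le\frac13$ for every $s$. Taking $s^2=\sigma_\theta^2$ shows $Pf_\theta\le1$, and taking $s^2=\sigma_\theta^2+h_n^2$ shows $Q_nf_\theta\le1$. Both bounds are trivial for $\theta=0$. Thus (\ref{R1}) and (\ref{R2}) hold, for all $n$ and all data in $[0,1]$, with $\epsilon=1$ and $B=1+\E\bigl[(2+(1+|\xi|)^2)^2\bigr]$.

\emph{The objective diverges.} Fix $n$ and the data, and put $m_r=\max_{j\le r}\tilde z_j$. The maximum of $r$ independent standard Gaussians is almost surely asymptotic to $\sqrt{2\log r}$. As the data are nonnegative, $m_r\ge h_n\sqrt{\log r}\ge4$ for all large $r$. At $\theta=1/m_r\in\Theta$, the second summand of (\ref{eq:spike}) gives
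\[
g_\theta(m_r)\le1+2\log m_r-e^{m_r^3}\le2+m_r^2-e^{m_r^3}.
\]
Therefore
\[
\min_\Theta\hat l_{n,r}\le\frac1r\sum_{j=1}^r(2+\tilde z_j^2)-\frac1r\exp\bigl(h_n^3(\log r)^{3/2}\bigr)\longrightarrow-\infty,
\]
because the average has a finite limit by the strong law. Since $l$ is bounded, $\|\hat l_{n,r}-l\|\to\infty$.

\emph{The minimizers converge to a wrong point.} Let $0<\delta\le\frac14$. For $\theta\ge\delta$ we have $f_\theta\le1/\sigma_\delta$, so $\hat l_{n,r}(\theta)\ge\log\sigma_\delta$ for all $r$. Hence $\hat\theta_{n,r}\to0$ as $r\to\infty$. However, dropping the second summand of (\ref{eq:spike}) shows that
\[
l(\tfrac14)-l(0)\le\log\tfrac{16}{15}+\tfrac12\int_0^1\bigl[(z-\tfrac14)^2-z^2\bigr]dz\le\tfrac1{15}-\tfrac3{32}<0.
\]
So $0$ lies outside the compact set $\Theta^*$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition \ref{prop:constant}.}
Let $z=(x,y)\in\R^2$, $K=\mathcal N(0,I)$, $h_n=n^{-1/4}$, and $b_k=16^{-k}$ for $k\ge1$. With probability $2^{-k}$, let $x$ be uniform on $J_k=[k-b_k,k]$. Let $y$ be independent of $x$ and uniform on $[0,1]$. Choose a continuous function $s$ that vanishes outside the intervals $[k,k+3b_k]$, lies between $0$ and $4^k$ on the $k$-th interval, and equals $4^k$ on its middle third. The model is the single conditional density $f(y|x)=\frac12e^{-|y-s(x)|}$, with loss $g=\log2+|y-s(x)|$.

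As $s=0$ on every $J_k$, (\ref{R1}) holds with $\epsilon=1$. As $\int_k^{k+1}s^2\le3$, we have
\[
\int s(v)^2\varphi_h(v-x)\,dv\le3\sum_{k\in\mathbb Z}\ \max_{v\in[k,k+1]}\varphi_h(v-x),
\]
which is bounded in $x$ for each fixed $h$. Thus $Q_ng^2\le B_n$ for deterministic constants $B_n<\infty$, and (\ref{E}) holds.

Now let $n_k=b_k^{-4}$, so that $h_{n_k}=b_k$. By Chebyshev's inequality, the fraction of $x_1,\dots,x_{n_k}$ lying in $J_k$ is below $2^{-k-1}$ with probability at most $2^{k+2}/n_k$. These probabilities are summable, so almost surely the fraction is at least $2^{-k-1}$ for all large $k$. The noise moves any point of $J_k$ into $[k+b_k,k+2b_k]$ with probability at least $\varphi(3)$. Since $g\ge s(x)-|y|$ and $Q_n|y|\le2$, for all large $k$,
\[
l_{n_k}\ge4^k\,2^{-k-1}\varphi(3)-2\longrightarrow\infty.
\]
Finally, $\hat l_{n,r}\to l_n$ as $r\to\infty$ by the strong law, so (\ref{eq:main}) fails almost surely. \hfill$\Box$

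\end{document}
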